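\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round,comma]{natbib}
\usepackage{hyperref}

\newcommand{\RandPrice}{\mathsf{RandPrice}}
\newcommand{\RandSplit}{\mathsf{RandSplit}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\EF}{\mathrm{EF}}
\newcommand{\PROP}{\mathrm{PROP}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Strategyproof, Proportional and Efficient Lotteries\\
for Additive Goods and Chores:\\
A Classification of Item-by-Item Value Restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the allocation of indivisible goods and chores among agents with private additive
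valuations. Each item has a public set of possible values. These sets are drawn, with
repetition, from a fixed catalogue. For every number $n\ge2$ of agents, we determine exactly which
catalogues always admit a mechanism that is strategyproof in expectation, ex-ante Pareto optimal
and ex-ante proportional. There are two families. In the first, no item has two possible values
of the same sign. In the second, every value set lies in $\{s,\rho s\}$ or in $\{s,0\}$, where $s$
depends on the item and has either sign, and $\rho\in(0,1)$ is common to all items. On both
families we give polynomial-time mechanisms that are also ex-ante envy-free and ex-post
proportional up to one item. Outside them, strategyproofness in expectation is incompatible even
with ex-post Pareto optimality and ex-post proportionality up to a small constant fraction of the
items. We then consider coalitions. On the first family, group-strategyproofness in expectation
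and ex-post Pareto optimality force a worst-case ex-post envy of $\Omega(\sqrt n)$ times the
largest absolute item value, and $O(\sqrt{n\log n})$ is attainable.

\medskip\noindent\textbf{Key words:} fair division; mechanism design; strategyproof;
randomization; maximal domains
\end{abstract}

\section{Introduction}

When shifts, equipment or duties are divided without payments, the organizer has to rely on what
the participants say about their preferences. One would like truthful reporting to be optimal and
the outcome to be fair and efficient. For unrestricted additive preferences these goals conflict,
even if lotteries are allowed \citep{Sch97}. The positive results therefore restrict the
preferences.

Several restrictions are known to work. They include binary values for goods \citep{HPPS20,BEF21},
two positive values for goods \citep{BT25}, and two positive costs for chores \citep{Li25}.
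\citet{SC24} treat chores whose cost is either zero or a public item-specific number. For two
agents they also treat \emph{M-restricted} mixed items, each of which has one possible positive
value, one possible negative value, and the value zero. All these restrictions have the same
form: every item comes with a public set of values that an agent may have for it. Sun and Chen ask
whether strategyproofness in expectation, fairness and efficiency can be reconciled for chores and
mixed items, in general or on restricted domains. Our first question asks for all such domains at
once.

\begin{quote}
Which item-by-item restrictions of the values make strategyproofness in expectation,
proportionality and Pareto optimality compatible?
\end{quote}

The chore mechanism of Sun and Chen has two further properties, for any number of agents. No
\emph{group} of agents can manipulate it, and every realized allocation is envy-free up to one
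item (EF1). They leave open the treatment of mixed items with three or more agents. This suggests
a second question.

\begin{quote}
Can group-strategyproofness in expectation, Pareto optimality and ex-post EF1 be carried over
from chores to M-restricted mixed items, for any number of agents?
\end{quote}

\subsection{Main results}

We answer the first question completely. Call a family of value sets a \emph{catalogue}, and allow
an instance to contain any number of items with each value set. Theorem~\ref{thm:main} shows that,
for each $n\ge2$, the three requirements can be met in every instance if and only if the catalogue
is of one of two kinds:
\begin{itemize}
\item \emph{M-restricted}: every value set lies in some $\{-c,0,w\}$ with $c,w>0$;
\item \emph{$\rho$-discounted}, for a single $\rho\in(0,1)$: every value set lies in some
  $\{s,\rho s\}$ or some $\{s,0\}$ with $s\neq0$.
\end{itemize}
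The answer is the same whether Pareto optimality and proportionality are required ex ante, or are
required ex post with proportionality relaxed by one item. For example, if all items share one
value set $D$, the condition is that $|D|\le2$ or $D=\{-c,0,w\}$.

The second family needs a new mechanism, which we present in Section~\ref{sec:price}. It handles
bivalued goods, bivalued chores, restricted additive goods and restricted additive chores in the
same instance, with an arbitrary scale for each item. One cannot simply run separate mechanisms
on these four parts, since Pareto optimality calls for trades between them. Our mechanism is
ex-ante envy-free and ex-post proportional up to one item. The ex-post guarantee is weaker than
the EF1 known in the special cases above. On the whole family, however, ex-post EF1 is
incompatible with the ex-ante guarantees.

In Section~\ref{sec:mixed} we answer the second question in the negative. With M-restricted items,
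a mechanism that is group-strategyproof in expectation and ex-post Pareto optimal must sometimes
leave an envy of $\Omega(\sqrt n)$ times the largest absolute item value
(Theorem~\ref{thm:lower}). This rules out EF1 for large $n$, and the bound is tight up to a factor
$O(\sqrt{\log n})$. The proof uses coalitions in an essential way. It does not decide whether EF1
is attainable when only single agents manipulate.

\subsection{Other related works}

The conflict between incentives, efficiency and fairness in exchange economies goes back to
\citet{Hur72}; see \citet{Ser02} for many agents. For linear preferences, impossibility theorems
are given by \citet{Sch97}, \citet{CT23} and \citet{Ann24}. The closest negative result to ours is
that of \citet{BT25}, who show for two agents and goods with three possible values that
truthfulness and Pareto optimality exclude envy-freeness up to any fixed number of items. Our
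impossibility proof adapts the classical argument in which buyer and sellers each move the price
in their own favor. What we add is the exact condition under which that argument applies, and a
mechanism in every case where it does not.

On the positive side, dichotomous preferences were exploited by \citet{BM04} and \citet{CLPP13}.
Trading at fixed prices is a classical source of strategyproofness \citep{BJ95}. The bivalued
mechanisms of \citet{BT25} and \citet{Li25} give all agents the same expected number of items,
and our equalization of signed bills extends that idea. Our incentive proof uses the
substitutability of arcs in convex-cost flows, in the spirit of \citet{GP81}. Sharing each good
equally among those who like it is the \textsc{Like} rule of \citet{AAGW15}. Discrepancy methods
were brought to fair division by \citet{MS22}, and \citet{MM25} prove tight square-root lower
bounds for multicolor discrepancy. There the constraints come from members of a group who share a
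bundle. Here they come from incentives.

If one requirement is dropped, general additive valuations can be handled. Without incentives,
ex-ante envy-freeness and ex-post EF1 are compatible for goods \citep{AFSV24} and for mixed items
\citep{ABL26}. Without Pareto optimality, truthful lotteries can approximate maximin shares ex
post \citep{BFM26,MTW26,LTWZ26}.

\subsection{Organization of the paper}

Section~\ref{sec:prelim} gives the definitions. Section~\ref{sec:class} states the classification
and proves its negative half. Sections~\ref{sec:price} and~\ref{sec:mixed} treat the two families,
and Section~\ref{sec:concl} concludes. The more technical proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

A set $E$ of $m$ indivisible items is divided among the agents $N=\{1,\dots,n\}$, where $n\ge2$.
Agent $i$ has a private additive valuation $v_i$, her \emph{type}. Values may have either sign,
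and we write $\|v_i\|=\max_{e}|v_i(e)|$. An \emph{allocation} is a partition $(A_1,\dots,A_n)$ of
$E$, so nothing is discarded. A \emph{fractional allocation} is a nonnegative matrix $x=(x_{ie})$
with $\sum_i x_{ie}=1$ for all $e$, and $v_i(x_j)=\sum_e v_i(e)x_{je}$. A lottery over allocations
\emph{implements} $x$ if it gives each $e$ to each $i$ with probability $x_{ie}$.

\subsection{Catalogues of value sets}

\begin{definition}
A \emph{catalogue} $\Gamma$ is a nonempty family of nonempty subsets of $\R$. A
\emph{$\Gamma$-instance} consists of $N$, $E$ and a public value set $D_e\in\Gamma$ for each item
$e$. The possible types of every agent are all $v_i$ with $v_i(e)\in D_e$ for every $e$.
\end{definition}

\begin{definition}
A catalogue is \emph{M-restricted} if each of its members is contained in a set $\{-c,0,w\}$ with
$c,w>0$. For $\rho\in(0,1)$, it is \emph{$\rho$-discounted} if each of its members is contained in
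a set $\{s,\rho s\}$ or $\{s,0\}$ with $s\ne0$. The numbers $c,w,s$ may depend on the member.
\end{definition}

\subsection{Strategyproofness}

A \emph{mechanism} for an instance maps each profile of reported types to a lottery over
allocations. Agents maximize their expected true value.

\begin{definition}[SPIE and GSPIE]
A mechanism is \emph{strategyproof in expectation} (SPIE) if, whatever the others report, no agent
gains by misreporting. It is \emph{group-strategyproof in expectation} (GSPIE) if, whatever the
others report, no group has a joint report that is at least as good as the truth for all its
members and strictly better for one of them.
\end{definition}

These are the notions used by \citet{SC24}. Some members of a deviating group may report
truthfully. Both notions depend only on the fractional allocations that the mechanism implements.

\subsection{Efficiency and fairness}

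An allocation is \emph{Pareto optimal} (PO) if no allocation is at least as good for everyone and
better for someone. A fractional allocation is PO if no fractional allocation improves on it in
this sense.

\begin{definition}[EF, PROP and their relaxations]
For $k\ge0$, an allocation is $\EF[k]$ if $v_i(A_i)\ge v_i(A_j)-k\|v_i\|$ for all $i,j$, and it is
$\PROP[k]$ if $v_i(A_i)\ge v_i(E)/n-k\|v_i\|$ for all $i$. The same definitions apply to
fractional allocations. The case $k=0$ gives \emph{envy-freeness} (EF) and \emph{proportionality}
(PROP). An allocation is EF1 if any envy of $i$ towards $j$ disappears after deleting one item of
$A_i\cup A_j$. It is PROP1 if each agent $i$ can reach $v_i(E)/n$ by adding one item to her bundle,
removing one item from it, or doing nothing.
\end{definition}

Thus EF1 implies $\EF[1]$, PROP1 implies $\PROP[1]$, and $\EF[k]$ implies $\PROP[k]$. A lottery has
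a property \emph{ex ante} if the fractional allocation it implements has it, and \emph{ex post} if
every allocation in its support has it. A mechanism has a property if all its outputs do, with
respect to the reports. Ex-ante PO implies ex-post PO, because a dominated allocation in the
support could be replaced by one that dominates it.

Both of our mechanisms end with the following rounding step. It is a signed version of the
rounding used by \citet{BCKM13} and \citet{AFSV24}. All running times refer to rational inputs.

\begin{lemma}\label{lem:round}
Every fractional allocation that is \textnormal{PO} and \textnormal{PROP} is implemented by an
ex-post \textnormal{PROP1} lottery, which can be computed in polynomial time.
\end{lemma}

\section{The classification and an impossibility result}\label{sec:class}

\begin{theorem}\label{thm:main}
For every catalogue $\Gamma$ and every $n\ge2$, the following are equivalent.
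\begin{enumerate}
\item[(a)] $\Gamma$ is M-restricted, or is $\rho$-discounted for some $\rho\in(0,1)$.
\item[(b)] Every $\Gamma$-instance with $n$ agents has an \textnormal{SPIE} mechanism that is
  ex-ante \textnormal{PO}, \textnormal{EF} and \textnormal{PROP}, and ex-post \textnormal{PO} and
  \textnormal{PROP1}.
\item[(c)] Every $\Gamma$-instance with $n$ agents has an \textnormal{SPIE} mechanism that is
  ex-ante \textnormal{PO} and ex-ante \textnormal{PROP}.
\item[(d)] Every $\Gamma$-instance with $n$ agents has an \textnormal{SPIE} mechanism that is
  ex-post \textnormal{PO} and ex-post \textnormal{PROP1}.
\end{enumerate}
\end{theorem}

Clearly (b) implies (c) and (d). Theorems~\ref{thm:price} and~\ref{thm:split} below show that (a)
implies (b). In this section we show that (c) and (d) both fail when (a) does. We first locate the
obstruction, which is a pair of items with four possible rates of substitution.

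\begin{lemma}\label{lem:four}
If $\Gamma$ violates \textnormal{(a)}, there are $D,D'\in\Gamma$ and nonzero $p,q\in D$ of the same
sign such that $\{d'/|d| : d\in\{p,q\},\ d'\in D'\}$ has at least four elements.
\end{lemma}

\begin{proof}
As $\Gamma$ is not M-restricted, some $D$ contains numbers $p\neq0$ and $q=\rho p$ with
$\rho\in(0,1)$. As $\Gamma$ is not $\rho$-discounted, some $D'$ lies in no set $\{s,\rho s\}$ or
$\{s,0\}$. In particular $|D'|\ge2$. The set in the statement is $|q|^{-1}(D'\cup\rho D')$, so the
case $|D'|\ge4$ is clear. If $|D'|=3$, then $\rho D'\ne D'$ because the largest absolute value
shrinks. If $|D'|=2$, then $0\notin D'$ and neither element is $\rho$ times the other, so $D'$ and
$\rho D'$ are disjoint.
\end{proof}

\begin{theorem}\label{thm:neg}
Let $\Gamma$ violate \textnormal{(a)} and let $n\ge2$. There are $\gamma>0$ and $\Gamma$-instances
with $n$ agents and arbitrarily large $m$ in which no \textnormal{SPIE} mechanism is both
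\textnormal{PO} and $\PROP[\gamma m]$ ex ante, and none is both \textnormal{PO} and
$\PROP[\gamma m]$ ex post.
\end{theorem}

\begin{proof}
Let $a_1<a_2<a_3<a_4$ be rates given by Lemma~\ref{lem:four}, and put
\[
\alpha=\max\{1,|a_1|,|a_4|\},\quad \delta=\frac{a_3-a_2}{12\alpha n},\quad
K=\lceil n(2\alpha n+1)\rceil,\quad \gamma=\frac{\delta}{\alpha(K+1)}.
\]
Note that $\delta<1$. For every two of the rates $a<a'$, fix integers $u$ and $u'\ge1$ with
$a<u/u'<a'$, and let $B$ bound all the numbers $|u|$ and $u'$. For any integer $T\ge nB/\delta$,
take a set $X$ of $KT$ items with value set $D$ and a set $Y$ of $T$ items with value set $D'$.
We use four types, each constant on $X$ and constant on $Y$. Scaling a type by a positive number
affects none of the properties. So we may assume that all four types give the items of $X$ the same
value, $1$ or $-1$, and that they give the items of $Y$ the values $a_1,\dots,a_4$ respectively.

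Consider an allocation, fractional or not, that is PO and $\PROP[\gamma m]$ at a profile of these
types. Let $y_iT$ be the amount of $Y$ that agent $i$ holds. Let $t_iT$ be the value of her part of
$X$ minus the value of a $1/n$ share of $X$. Then
\begin{equation}\label{eq:prop}
\sum_i t_i=0,\qquad\text{and}\qquad a\,y_i+t_i\ge a/n-\delta\quad\text{if agent $i$ has rate $a$.}
\end{equation}
Hence $t_i\ge-2\alpha$ for all $i$, so $|t_i|\le2\alpha n$, and every agent holds at least
$(K/n-2\alpha n)T\ge T\ge B$ units of $X$.

Suppose that agent 1 has the strictly largest rate $a'$, and that an agent $j$ of rate $a$ holds at
least $B$ units of $Y$. Then $j$ can give $u'$ units of $Y$ to agent 1 and be paid the value $u$ by
moving $|u|$ units of $X$ in the appropriate direction. Both gain, contrary to PO. Therefore
\begin{equation}\label{eq:top}
y_1\ge1-\delta\qquad\text{and}\qquad y_j\le\delta\quad(j\ne1).
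\end{equation}

Now suppose that a mechanism of either kind exists. The relations \eqref{eq:prop} and
\eqref{eq:top} are linear, so in both cases they hold for the expected values of $y_i$ and $t_i$.
Let $P$ be the profile $(a_4,a_1,\dots,a_1)$. Obtain $P^1$ from $P$ by changing the rate of agent 1
to $a_2$. For $j\ne1$, obtain $P^j$ from $P$ by changing the rate of agent $j$ to $a_3$. Agent 1
has the strictly largest rate in all these profiles, so
\[
t_1(P^1)\ge-\frac{n-1}{n}\,a_2-2\alpha\delta,\qquad t_j(P^j)\ge\frac{a_3}{n}-2\alpha\delta .
\]
By \eqref{eq:top} we have $|y_i(P)-y_i(P^i)|\le\delta$ for every $i$. SPIE at $P$ therefore gives
$t_i(P)\ge t_i(P^i)-\alpha\delta$. Summing over $i$, we obtain
\[
0=\sum_i t_i(P)\ge\frac{n-1}{n}(a_3-a_2)-3\alpha n\delta
 =\Big(\frac{n-1}{n}-\frac14\Big)(a_3-a_2)>0,
\]
a contradiction.
\end{proof}

Taking $m\ge1/\gamma$ shows that each of (c) and (d) implies (a).

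\section{A randomized mechanism for discounted catalogues}\label{sec:price}

Throughout this section the catalogue is $\rho$-discounted. Shrinking the value sets preserves all
our guarantees, so we assume that each $D_e$ equals $\{s_e,\rho s_e\}$ or $\{s_e,0\}$. In the first
case we call $e$ \emph{bivalued}. We call $e$ a good if $s_e>0$ and a chore if $s_e<0$. Write
$v_i(e)=\theta_{ie}s_e$, with \emph{factors} $\theta_{ie}\in\{1,\rho,0\}$.

We regard $s_e$ as the fixed price of $e$. For a fractional allocation $x$, let
\[
f_{ie}=s_ex_{ie},\qquad b_i=\sum_e f_{ie}.
\]
Thus $b_i$ is the \emph{bill} of agent $i$, in which goods are charged and chores are credited, and
$v_i(x_j)=\sum_e\theta_{ie}f_{je}$. The mechanism (Algorithm~\ref{alg:price}) first deals with the
zero reports. It then makes the bills as equal as possible, subject to this maximizes welfare, and
finally spreads the items as evenly as possible. An agent is credited with the full price of a
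chore even if the chore costs her nothing.

\begin{algorithm}[ht]
\caption{$\RandPrice$}\label{alg:price}
\begin{algorithmic}[1]
\STATE Collect the reported factors $\theta$, and let $Z_e=\{i:\theta_{ie}=0\}$ for each item $e$.
\STATE For each $e$ with $Z_e\ne\emptyset$: if $e$ is a chore or $Z_e=N$, fix $x_{ie}=1/|Z_e|$ for
  $i\in Z_e$ and $x_{ie}=0$ for $i\notin Z_e$; otherwise, fix only $x_{ie}=0$ for $i\in Z_e$.
\STATE Among the fractional allocations with these fixed entries, find the one that
  lexicographically minimizes
  $\Phi_\theta(f)=\big(\sum_i b_i^2,\ -\sum_{i,e}\theta_{ie}f_{ie},\ \sum_{i,e}f_{ie}^2\big)$.
\STATE Implement it by the lottery of Lemma~\ref{lem:round}.
\end{algorithmic}
\end{algorithm}

Let $F(\theta)$ be the nonempty polytope of matrices $f$ allowed in Step 3. The minimizer is
unique, since all three objectives are convex and the last is strictly convex. We call a pair
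$(i,e)$ \emph{fixed} if Step 2 fixes $x_{ie}$, and \emph{free} otherwise. Every pair with
$\theta_{ie}=0$ is fixed.

\begin{theorem}\label{thm:price}
On every instance of a $\rho$-discounted catalogue, $\RandPrice$ is \textnormal{SPIE}, ex-ante
\textnormal{PO}, \textnormal{EF} and \textnormal{PROP}, and ex-post \textnormal{PO} and
\textnormal{PROP1}. It runs in polynomial time.
\end{theorem}

We prove the incentive, fairness and efficiency properties in turn. The first rests on a lemma
about the effect of raising a single reported factor.

\begin{lemma}\label{lem:subst}
Let $\theta$ and $\theta'$ differ only in that $\theta_{ie}<\theta'_{ie}=1$. Let $f,f'$ be the
corresponding minimizers, with bills $b,b'$. Then
\[
f'_{ie}\ge f_{ie},\qquad f'_{ig}\le f_{ig}\ \text{ for all } g\ne e,\qquad b'_i\ge b_i .
\]
If $e$ is bivalued, then $b'_i=b_i$.
\end{lemma}

\begin{proposition}\label{prop:sp}
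Mechanism $\RandPrice$ is \textnormal{SPIE}.
\end{proposition}

\begin{proof}
Fix the reports of the other agents, and let $\theta^*_e$ be the true factors of agent $i$.
Starting from any report of $i$, correct the wrong entries one at a time, beginning with those whose
true factor is $0$. We show that no correction lowers her utility.

Consider the correction of item $e$. Let $f$ and $f'$ be the outcomes under the lower and the
higher report for $e$. Put $d=f'_{ie}-f_{ie}$, and $d_g=f_{ig}-f'_{ig}$ for $g\ne e$. By
Lemma~\ref{lem:subst}, these numbers are nonnegative and $\sum_g d_g\le d$. The true gain from the
higher report over the lower one is
\[
G=\theta^*_e\,d-\sum_{g\ne e}\theta^*_g\,d_g .
\]
If $\theta^*_e=1$, the higher report is the true one, and $G\ge d-\sum_g d_g\ge0$. If
$\theta^*_e=0$, the lower report is the true one, and $G\le0$. If $\theta^*_e=\rho$, then $e$ is
bivalued, so $\sum_g d_g=d$. Every item $g$ with $\theta^*_g=0$ is already reported truthfully. The
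pair $(i,g)$ is then fixed at the same value in both outcomes, and $d_g=0$. Hence
$G\le\rho d-\rho\sum_g d_g=0$, and the lower report, which is the true one, is at least as good.
\end{proof}

A \emph{shift of $e$ from $j$ to $i$} raises $f_{ie}$ and lowers $f_{je}$ by the same small amount.
For a chore, this means that $i$ hands some of it to $j$. The shift is \emph{feasible} if it stays
in $F(\theta)$. This is so exactly when both pairs are free and the agent who hands over part of
$e$ holds some of it.

\begin{proposition}\label{prop:ef}
Mechanism $\RandPrice$ is ex-ante \textnormal{EF}, and hence ex-ante \textnormal{PROP}.
\end{proposition}

\begin{proof}
Fix $i\neq j$ and put $d_e=f_{ie}-f_{je}$. Let $E_1,E_\rho,E_0$ be the sets of items on which
$\theta_{ie}$ is $1,\rho,0$ respectively, and write $d(S)=\sum_{e\in S}d_e$. We must show that
$d(E_1)+\rho\,d(E_\rho)\ge0$. Step 2 gives $d_e\le0$ for $e\in E_0$. We also have:
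\begin{equation}\label{eq:shift}
\text{if $\theta_{ie}>0$ and $f_{ie}<f_{je}$, then a shift of $e$ from $j$ to $i$ is feasible.}
\end{equation}
Indeed, if $e$ is a good, then $Z_e\ne N$ and $x_{je}>0$, so both pairs are free. If $e$ is a
chore, then $x_{ie}>0$ and $i\notin Z_e$, so $Z_e=\emptyset$.

If $b_i<b_j$, a shift from $j$ to $i$ would lower the first objective. By \eqref{eq:shift}, we get
$d_e\ge0$ on $E_1\cup E_\rho$, and we are done.

Now let $b_i\ge b_j$, that is, $d(E)\ge0$. Suppose that there are $e\in E_1$ with $d_e<0$ and
$g\in E_\rho$ with $d_g>0$. The item $g$ is bivalued, so $\theta_{jg}\ge\rho$. By \eqref{eq:shift},
applied also with $i$ and $j$ exchanged, we can shift $e$ from $j$ to $i$ and $g$ from $i$ to $j$
by the same small $\varepsilon$. The bills do not change. Welfare changes by
$\varepsilon(1-\theta_{je}+\theta_{jg}-\rho)\ge0$, and the third objective strictly decreases. This
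contradicts optimality.

So either $d_e\le0$ throughout $E_\rho$, or $d_e\ge0$ throughout $E_1$. We can write
\begin{align*}
d(E_1)+\rho\,d(E_\rho)&=d(E)-(1-\rho)\,d(E_\rho)-d(E_0)\\
&=\rho\,d(E)+(1-\rho)\,d(E_1)-\rho\,d(E_0).
\end{align*}
The first line is nonnegative in the first case, and the second line in the second case.
\end{proof}

\begin{proposition}\label{prop:po}
Mechanism $\RandPrice$ is ex-ante \textnormal{PO}.
\end{proposition}

\begin{proof}
Form a directed multigraph on $N$. For each feasible shift of an item $e$ from $j$ to $i$, include
an arc from $j$ to $i$ of length $\log\theta_{je}-\log\theta_{ie}$. Both factors lie in
$\{\rho,1\}$, because both pairs are free. Performing all the shifts of a directed cycle by the
same small amount is feasible and preserves the bills, so it cannot raise welfare. Hence the sum of
$\theta_{je}-\theta_{ie}$ over the cycle is nonnegative. On the two-point set $\{\rho,1\}$ the
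logarithm agrees with an increasing affine function, so the cycle has nonnegative length.
Exponentiating shortest-path potentials, we obtain weights $\lambda_i>0$ such that
\[
\lambda_i\theta_{ie}\le\lambda_j\theta_{je}\quad\text{whenever a shift of $e$ from $j$ to $i$ is
feasible.}
\]
Let $x_{ie}>0$ and $j\ne i$. We claim that $\lambda_iv_i(e)\ge\lambda_jv_j(e)$. If one of the pairs
$(i,e)$, $(j,e)$ is fixed, then $v_i(e)\ge0\ge v_j(e)$ by Step 2. Suppose both are free. If $e$ is
a good, the shift from $i$ to $j$ is feasible. If $e$ is a chore, the shift from $j$ to $i$ is
feasible. In either case, multiplying the corresponding inequality by $s_e$ proves the claim. Thus
$x$ maximizes $\sum_i\lambda_iv_i(x_i)$ over all fractional allocations, and so it is PO.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
The guarantees follow from Propositions~\ref{prop:sp}--\ref{prop:po} and Lemma~\ref{lem:round}.
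Step 3 consists of a convex quadratic program that determines the bills, a linear program that
determines the welfare, and a second convex quadratic program. These can be solved exactly in
polynomial time \citep{KTK80}.
\end{proof}

PROP1 cannot be replaced by EF1 in Theorem~\ref{thm:price}, as a rescaled example of
\citet{AFSV24} shows. Take two goods and two agents with values $(1,2)$ and $(\rho,2)$. Ex-post EF1
forces one good per agent. Ex-ante PROP then forces the allocation in which agent 1 gets the second
good and agent 2 the first to have positive probability. Giving agent 1 a further $\varepsilon$ of
the first good in return for $\varepsilon/2$ of the second is then an ex-ante Pareto improvement.

\section{Group-strategyproof mechanisms for M-restricted catalogues}\label{sec:mixed}

For M-restricted catalogues, the positive half of the classification is simple. Mechanism
$\RandSplit$ divides every item equally among the agents who report the highest value for it, and
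implements the result by Lemma~\ref{lem:round}. For chores, and for two agents, this fractional
allocation is the one implemented by \citet{SC24}.

\begin{theorem}\label{thm:split}
On every instance of an M-restricted catalogue, $\RandSplit$ is \textnormal{GSPIE}, ex-ante
\textnormal{PO}, \textnormal{EF} and \textnormal{PROP}, and ex-post \textnormal{PO} and
\textnormal{PROP1}. It runs in polynomial time.
\end{theorem}

\begin{proof}
The fractional allocation maximizes the sum of the utilities, so it is PO. Fix an item $e$ with
$D_e\subseteq\{-c,0,w\}$. If $v_i(e)=w$, then $x_{ie}\ge x_{je}$ for all $j$. If $v_i(e)=-c$, then
either $x_{ie}=0$ or all shares of $e$ are equal. So $v_i(e)(x_{ie}-x_{je})\ge0$ in every case,
which gives EF and PROP. Lemma~\ref{lem:round} gives ex-post PROP1 and the running time.

For GSPIE, it suffices to show that truthful reporting maximizes the total true value that a group
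$S$ obtains from $e$. Suppose first that $r\ge1$ members value $e$ at $w$, and that $r'$ outsiders
report $w$. The truth yields $wr/(r+r')$, and no joint report gives those $r$ members a larger
share. If the highest value in $S$ is $0$, the truth yields $0$, which is optimal. Finally, let all
members value $e$ at $-c$. If some outsider reports more than $-c$, the truth yields $0$. Otherwise
it yields $-c|S|/n$, whereas any misreport on $e$ yields $-c$.
\end{proof}

For chores, \citet{SC24} achieve these properties together with ex-post EF1. The main result of
this section is that for mixed items no mechanism does so when $n$ is large.

\begin{theorem}\label{thm:lower}
Let $n\ge192$ and $0\le k\le\sqrt n/1600$. There is an instance with $n$ agents and value sets
$\{-1,0,1\}$ and $\{-\eta,0,\eta\}$, for some $\eta\in(0,1)$, in which no \textnormal{GSPIE}
mechanism is ex-post \textnormal{PO} and ex-post $\EF[k]$. In particular, for $n\ge1600^2$,
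\textnormal{GSPIE}, ex-post \textnormal{PO} and ex-post \textnormal{EF1} are incompatible for
M-restricted items.
\end{theorem}

No anonymity or ex-ante fairness is assumed. The proof has two parts. We first show that any such
mechanism must nearly agree with equal splitting on a large set of items. We then show that nearly
equal splitting cannot be implemented with small envy.

Say that an agent \emph{likes} an item if she reports a positive value for it. In an M-restricted
instance, a PO allocation gives every item to an agent with the highest value for it, since
otherwise moving that item is a Pareto improvement. Our starting point is that a good liked by
only one agent changes nobody's utility from the other items.

\begin{lemma}\label{lem:private}
Consider a \textnormal{GSPIE} and ex-post \textnormal{PO} mechanism on an M-restricted instance,
and an item $e$ with $D_e=\{-c,0,w\}$ for which all agents report $0$. If one agent changes her
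report on $e$ to $w$, then every agent's expected reported value for the items other than $e$ that
she receives is unchanged.
\end{lemma}

\begin{proof}
Fix the reports on the other items and treat them as true. For a vector $z$ of reports on $e$, let
$W_j(z)$ be agent $j$'s expected value for the other items she receives. Each item goes to an agent
who values it most, so $\sum_jW_j(z)$ does not depend on $z$.

Let $i$ be the only agent who likes $e$ in both $z$ and $z'$, and let these vectors differ only in
the report of one agent $j\ne i$. Agent $j$ receives $e$ in neither case, so SPIE in both
directions gives $W_j(z)=W_j(z')$. If another agent preferred one of the two outcomes, she and $j$
could deviate to it from the other. Hence $W(z)=W(z')$. It follows that $W$ takes a single value
$W^i$ on all vectors in which only $i$ likes $e$.

Let $z^0$ be the zero vector and $z^-$ the vector with all entries $-c$. Obtain $z^i$ from $z^-$ by
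changing entry $i$ to $0$. Then
\[
W_i(z^0)\ \ge\ W^i_i\ \ge\ W_i(z^i)\ \ge\ W_i(z^-).
\]
The first and third inequalities hold because an agent who values $e$ at $0$ may report $w$ or
$-c$. The second holds because, when all others report $-c$, an agent who values $e$ at $w$ may
report $0$ and still receive it. The two ends have the same sum over $i$, so equality holds
throughout. Thus, at the true vector $z^0$, agent $i$ loses nothing by reporting $w$. By GSPIE
nobody gains from this, so $W^i_j\le W_j(z^0)$ for all $j$. The sums are equal, and hence
$W^i=W(z^0)$.
\end{proof}

By Lemma~\ref{lem:private}, a group can divide the goods that only its members like in any way it
wishes, by letting one member claim each of them. Goods of small value can therefore serve as side
payments. In the appendix we use this to extend the lemma approximately, by induction, to goods
liked by several agents. The outcome is as follows.

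\begin{proposition}\label{prop:rigid}
For all $n\ge2$, $k\ge0$, $m^*\ge1$ and $\delta\in(0,1)$, there is an instance with $n$ agents and
value sets $\{-1,0,1\}$ and $\{-\eta,0,\eta\}$, where $\eta\in(0,1)$, with the following property.
For every \textnormal{GSPIE}, ex-post \textnormal{PO} and ex-post $\EF[k]$ mechanism, there is a
set $E^*$ of $m^*$ items with value set $\{-1,0,1\}$ such that, whenever all reports are $0$ or $1$
on $E^*$ and $0$ elsewhere,
\[
\big|\Pr[\text{$i$ receives $e$}]-1/|L_e|\big|\le\delta\qquad\text{for all $e\in E^*$ and
$i\in L_e$.}
\]
Here $L_e$ is the set of agents who like $e$.
\end{proposition}

For the second part we need a standard fact of the type discovered by \citet{Kas77}. A short
derivation with these constants is in the appendix.

\begin{lemma}\label{lem:kashin}
For $h\ge1$ and $H=64h$, there are $a_1,\dots,a_H\in\{-1,1\}^h$ such that
$\frac1H\sum_r|\langle a_r,z\rangle|\ge\frac14\|z\|_2$ for all $z\in\R^h$.
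\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $h=\lfloor n/192\rfloor$, $H=64h$, $J=n-2H\ge H$, $q=\lfloor J/2\rfloor$ and $m^*=qh$. Since
$h\ge n/384$, we have $2k<\sqrt h/40$. Choose $\delta\in(0,1)$ with $3m^*\delta<\sqrt h/40-2k$.
Take the instance of Proposition~\ref{prop:rigid}, and suppose that it has a mechanism with the
three properties.

Divide $E^*$ into $h$ classes of $q$ items each, and consider the following profile. There are $J$
\emph{broad} agents, who like all of $E^*$. For each vector $a_r$ of Lemma~\ref{lem:kashin} there
is a pair of agents. One likes the classes on which $a_r$ is $1$, and the other likes the remaining
classes. All other values are $0$. Every item of $E^*$ is liked by exactly $H+J$ agents.

Fix an allocation in the support. For a broad agent $j$, let $z_j\in\mathbb Z_{\ge0}^h$ count her
items in each class, and let $\bar z$ be the average of $\|z_j\|_1$ over the broad agents. Let
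$u_r$ be the total utility of pair $r$, and let $\bar u$ be the average of the $u_r$. For broad
agents $j$ and $l$, apply $\EF[k]$ from one member of the pair towards $j$ and from the other
towards $l$. The better of the two ways of doing so gives
\[
u_r\ge\tfrac12\big(\|z_j\|_1+\|z_l\|_1\big)+\tfrac12|\langle a_r,z_j-z_l\rangle|-2k .
\]
Average over $r$ and over all $J^2$ ordered pairs $(j,l)$. By Lemma~\ref{lem:kashin} and the
inequality $\|z\|_2\ge\|z\|_1/\sqrt h$,
\[
\bar u\ge\bar z+\frac1{8\sqrt h}\cdot\frac1{J^2}\sum_{j,l}\|z_j-z_l\|_1-2k .
\]
A class has at most $J/2$ items, so at least half of the broad agents hold none of it. For each
class, count only the pairs $(j,l)$ in which $j$ or $l$ holds none of it. This gives
$J^{-2}\sum_{j,l}\|z_j-z_l\|_1\ge\bar z$. Hence every allocation in the support satisfies
\[
\bar u\ge\Big(1+\frac1{8\sqrt h}\Big)\bar z-2k .
\]
Let $\mu=q/(H+J)$, so that $\mu\ge(J-1)/(4J)\ge1/5$. By Proposition~\ref{prop:rigid},
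$\Ex\,\bar u\le\mu h+m^*\delta$ and $\Ex\,\bar z\ge\mu h-m^*\delta$. Taking expectations yields
$2k\ge\mu\sqrt h/8-3m^*\delta\ge\sqrt h/40-3m^*\delta$, contrary to the choice of $\delta$.
\end{proof}

The lower bound is nearly attained by rounding the same equal split in a different way. We make no
claim about the running time of this rounding.

\begin{proposition}\label{prop:upper}
Every \textnormal{EF} fractional allocation is implemented by a lottery that is ex-post
$\EF[C\sqrt{n\log n}]$, where $C$ is an absolute constant. Hence every M-restricted instance has a
\textnormal{GSPIE} mechanism that is ex-ante \textnormal{PO} and \textnormal{EF}, and ex-post
\textnormal{PO} and $\EF[C\sqrt{n\log n}]$.
\end{proposition}

\section{Conclusions}\label{sec:concl}

We have determined the catalogues on which strategyproofness in expectation, Pareto optimality and
proportionality are always compatible. The only obstruction is a pair of value sets with four
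rates of substitution, as in Lemma~\ref{lem:four}. When it is absent, ex-ante envy-freeness and
ex-post PROP1 can be achieved as well. We have also shown that, under group-strategyproofness and
Pareto optimality, passing from restricted additive chores to M-restricted mixed items raises the
worst-case ex-post envy from one item to roughly $\sqrt n$ items.

Several questions remain. We have not settled whether SPIE, PO and ex-post EF1 are compatible for
M-restricted items with any number of agents. We have made no attempt to optimize the number of
agents in Theorem~\ref{thm:lower}. It would also be interesting to know which discounted catalogues
admit GSPIE mechanisms, and what happens on domains that link an agent's values for different
items, such as normalized valuations.

\newpage
\appendix
\section{Appendix}

\subsection{For Section~\ref{sec:prelim}}

\subsubsection{Proof of Lemma~\ref{lem:round}}

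Let $x$ be PO and PROP. By PO, the agents who hold part of an item $e$ either all value it
nonnegatively or all value it negatively. Put $\kappa_e=1$ in the first case and $\kappa_e=-1$ in
the second.

We build a network with a root and with a node of supply $\kappa_e$ for each item $e$. The root
absorbs the total supply, and flows may be negative. For each agent $i$, list the items with
$x_{ie}>0$ as $e_1,\dots,e_t$, so that the numbers $\omega_l=|v_i(e_l)|$ are nonincreasing. Add
nodes $(i,1),\dots,(i,t)$, and let $(i,t+1)$ denote the root. Send flow $\kappa_{e_l}x_{ie_l}$ from
$e_l$ to $(i,l)$, and flow $\sum_{r\le l}\kappa_{e_r}x_{ie_r}$ from $(i,l)$ to $(i,l+1)$.

Restrict every arc to lie between the floor and the ceiling of its flow. A flow polytope with
integral data has integral vertices. So our flow is a convex combination of integral flows within
these bounds, and such a combination can be found in polynomial time. In an integral flow, the arcs
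leaving $e$ carry values in $\{0,\kappa_e\}$ that sum to $\kappa_e$, so they select one recipient
of $e$. We obtain a lottery that implements $x$.

Fix an allocation in its support and an agent $i$. Put
$d_l=\kappa_{e_l}(\mathbf 1[e_l\in A_i]-x_{ie_l})$ and $S_l=d_1+\dots+d_l$. The arc bounds give
$S_l>-1$. With $\omega_{t+1}=0$,
\[
v_i(A_i)-v_i(x_i)=\sum_l\omega_ld_l=\sum_l(\omega_l-\omega_{l+1})S_l .
\]
If no $d_l$ is negative, this is nonnegative. Otherwise let $r$ be the first index with $d_r<0$.
Then $S_l\ge0$ for $l<r$, so the sum is at least $-\omega_r$. Either $\kappa_{e_r}=1$ and
$e_r\notin A_i$, or $\kappa_{e_r}=-1$ and $e_r\in A_i$. Adding $e_r$ in the first case, or removing
it in the second, gains $\omega_r$. Agent $i$ then has at least $v_i(x_i)\ge v_i(E)/n$. \qed

\subsection{For Section~\ref{sec:price}}

\subsubsection{Proof of Lemma~\ref{lem:subst}}

Consider the network with an arc from each item $g$ to each agent $j$, carrying $f_{jg}$, and an
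arc from each agent $j$ to a root, carrying $b_j$. The difference between the flows of $f'$ and $f$
is a circulation. Decompose it into nonzero flows $z$ on simple cycles, each of which agrees in
sign with the difference on every arc that it uses. We claim that each such $z$ has $z_{ie}>0$.

Suppose that $z_{ie}\le0$. We first check that $z$ vanishes on every pair that is fixed under
$\theta$ or under $\theta'$. For items other than $e$, the fixed pairs and their values are the
same under both reports. If $e$ is bivalued, it has no fixed pairs. Otherwise $\theta_{ie}=0$. Let
$Z_e$ refer to $\theta$. There are two cases.
\begin{itemize}
\item $e$ is a good and $Z_e\ne N$. The fixed pairs $(j,e)$ with $j\ne i$ carry $0$ in both flows.
  Also $f'_{ie}\ge0=f_{ie}$, so $z_{ie}\ge0$ and hence $z_{ie}=0$.
\item $e$ is a chore or $Z_e=N$. Here $f'_{je}\le f_{je}$ for every $j\ne i$. Indeed, if $e$ is a
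  good, the share of $j$ falls from $1/n$ to $0$. If $e$ is a chore, the share of $j$ either starts
  at $0$ or rises from $1/|Z_e|$ to $1/(|Z_e|-1)$. Thus $z_{je}\le0$ for all $j\in N$, and
  conservation at $e$ makes all these entries zero.
\end{itemize}

On every arc, $f+z$ and $f'-z$ lie between $f$ and $f'$. It follows that $f+z\in F(\theta)$ and
$f'-z\in F(\theta')$. Moreover,
\[
\Phi_\theta(f+z)+\Phi_{\theta'}(f'-z)\le\Phi_\theta(f)+\Phi_{\theta'}(f')
\]
in each of the three coordinates. For the first and the third, this is convexity of the square,
applied arc by arc. In the second, the left side minus the right side is
$(\theta'_{ie}-\theta_{ie})z_{ie}\le0$. But $f$ and $f'$ are the unique minimizers, so the left
side is lexicographically strictly larger than the right side. This contradiction proves the claim.

Each cycle therefore increases the flow from $e$ into $i$. Being simple, it uses exactly one other
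arc at $i$. It either decreases the flow into $i$ from another item or increases the flow from $i$
to the root. Summing over the cycles gives the three inequalities. If $e$ is bivalued, then
$F(\theta)=F(\theta')$. The first objective is strictly convex in the bills, so $b=b'$. \qed

\subsection{For Section~\ref{sec:mixed}}

\subsubsection{Proof of Proposition~\ref{prop:rigid}}

\paragraph{The instance.}
Put $\delta_0=\delta/4$ and $M=m^*+\lceil2^nn^2k/\delta_0\rceil$. Define $\varepsilon_1=0$ and
$\varepsilon_t=6n^2(\varepsilon_{t-1}+\eta)$ for $2\le t\le n$. Choose $\eta$, with $1/\eta$ an
integer, so small that $nM\varepsilon_n\le\delta_0$. In particular, every $\varepsilon_t$ is less
than $1$.

There are $M$ \emph{unit} items, with value set $\{-1,0,1\}$. There are also disjoint
\emph{reserves} $R_2,\dots,R_n$ of \emph{small} items, with value set $\{-\eta,0,\eta\}$. Let
$w(B)$ be the sum of the positive values of the items in a set $B$. The sizes of the reserves are
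defined for $t=n,n-1,\dots,2$ by
\[
\Omega_t=M+\sum_{s>t}w(R_s),\qquad w(R_t)=n(\Omega_t+\lceil k\rceil+1).
\]
Fix a GSPIE, ex-post PO and ex-post $\EF[k]$ mechanism for this instance.

\paragraph{Notation and basic facts.}
From now on all profiles are nonnegative, so a profile is described by who likes each item. Let
$U_i(P)$ be the expected utility of $i$ when $P$ is both the true and the reported profile. Let
$y_i(P,B)$ be the expectation of $w(A_i\cap B)$ at $P$. Call $B$ \emph{idle} in $P$ if nobody likes
any item of $B$. In that case, $P[B{:}L]$ is the profile obtained by letting exactly the agents of
$L$ like every item of $B$. For $i\in L$ and $j\in N$,
\begin{gather}
U_j(P[B{:}\{i\}])=U_j(P)+w(B)\cdot\mathbf 1[j=i],\label{eq:F1}\\
0\le U_i(P[B{:}L])-U_i(P[B{:}L\setminus\{i\}])\le y_i(P[B{:}L],B),\label{eq:F2}\\
\sum_{l\in L}y_l(P[B{:}L],B)=w(B)=\sum_{l\in N}\big(U_l(P[B{:}L])-U_l(P)\big).\label{eq:F3}
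\end{gather}
Equation~\eqref{eq:F1} is Lemma~\ref{lem:private}, applied item by item. The two inequalities in
\eqref{eq:F2} hold because $i$ gains neither by hiding that she likes $B$ nor by pretending to like
it. Equation~\eqref{eq:F3} follows from PO.

A \emph{block} is a single unit item or an entire reserve. A profile is \emph{$t$-simple} if the
items within each block are liked by the same agents and $R_2,\dots,R_t$ are idle. A $t$-simple
profile is also $(t-1)$-simple.

\begin{lemma}\label{lem:outsider}
Let $1\le t\le n$, let $P$ be $t$-simple, and let $B$ be a block other than $R_2,\dots,R_t$ that is
idle in $P$. If $|L|\le t$ and $j\notin L$, then $|U_j(P[B{:}L])-U_j(P)|\le\varepsilon_t$.
\end{lemma}

\begin{proof}
We use induction on $t$. The case $t=1$ is \eqref{eq:F1}. Let $t\ge2$. By the induction hypothesis
we may assume that $|L|=t$. Write
\[
\varepsilon=\varepsilon_{t-1},\quad \beta=n(3\varepsilon+\eta),\quad R=R_t,\quad Q=P[B{:}L],\quad
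\Delta_l=U_l(Q)-U_l(P).
\]
By \eqref{eq:F2} and the induction hypothesis for $L\setminus\{i\}$,
\begin{equation}\label{eq:ins}
-\varepsilon\le\Delta_i\le y_i(Q,B)+\varepsilon\qquad(i\in L).
\end{equation}

\emph{Step 1: the agents of $L$ keep almost the whole value of $B$.} We show that
\begin{equation}\label{eq:keep}
\sum_{i\in L}\Delta_i\ge w(B)-\beta .
\end{equation}
Let $Q^+=Q[R{:}L]$ and $\Delta_i^+=U_i(Q^+)-U_i(P)$. The profile $Q$ is $(t-1)$-simple, so the
induction hypothesis applies to $Q$ and the block $R$. As in \eqref{eq:ins}, we get
$-\varepsilon\le\Delta_i^+-\Delta_i\le y_i(Q^+,R)+\varepsilon$ for $i\in L$. In particular
$\Delta_i^++2\varepsilon\ge0$. Let $\tau_i$ be the least multiple of $\eta$ strictly greater than
$\Delta_i^++2\varepsilon$. By \eqref{eq:F3},
\[
\sum_{i\in L}\tau_i\le\sum_{i\in L}\Delta_i+w(R)+\beta .
\]
If \eqref{eq:keep} fails, we can raise one $\tau_i$ by a multiple of $\eta$ so that the sum is
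exactly $w(B)+w(R)$. This is at least $n$, so some $\tau_i$ is at least $1$. We can therefore
partition $B\cup R$ into parts of values $\tau_i$, $i\in L$. (If $B$ is a unit item, put it in a
part of value at least $1$. All other items are small.)

At the true profile $Q^+$, let each $i\in L$ report liking only her own part of $B\cup R$. By
\eqref{eq:F1}, she obtains $U_i(P)+\tau_i>U_i(Q^+)$. This contradicts GSPIE and proves
\eqref{eq:keep}.

\emph{Step 2: no outsider gains much.} Fix $j\notin L$ and $i\in L$. The idea is that, otherwise,
$j$ would pay $i$ to pretend to like $B$. Put
\[
P^\circ=P[B{:}L\setminus\{i\}],\qquad Q^\circ=P^\circ[R{:}\{i,j\}],\qquad
g_l=U_l(Q^\circ)-U_l(P^\circ)\quad(l=i,j).
\]
By \eqref{eq:F1}--\eqref{eq:F3}, we have $g_i\ge0$ and $g_i+g_j\le w(R)$. Ex-post $\EF[k]$ gives
$U_j(Q^\circ)\ge w(R)/n-k\ge\Omega_t+1$, whereas $U_j(P^\circ)\le\Omega_t$. So $g_j\ge1$, and hence
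$g_i\le w(R)-1$. By the induction hypothesis,
\begin{equation}\label{eq:truth}
U_l(Q^\circ)\le U_l(P)+\varepsilon+g_l\qquad(l=i,j).
\end{equation}
Let $\tau$ be the least multiple of $\eta$ that is at least $g_i+\beta+(n+1)\varepsilon$. Since
$\beta+(n+1)\varepsilon+\eta\le\varepsilon_t<1$, we have $0\le\tau\le w(R)$.

At the true profile $Q^\circ$, consider the following deviation. Agent $i$ reports liking $B$, and
within $R$ reports liking only a part of value $\tau$. Within $R$, agent $j$ reports liking only
the rest. The reported profile $Q'$ is $Q$ with these two parts added, each liked by one agent. For
every $l\in L$, by \eqref{eq:F2}, \eqref{eq:F1} and the induction hypothesis,
\[
y_l(Q',B)\ge U_l(Q)-U_l(P[B{:}L\setminus\{l\}])\ge\Delta_l-\varepsilon .
\]
Sum this over $l\in L\setminus\{i\}$ and use \eqref{eq:F3} and \eqref{eq:keep}. This gives
$y_i(Q',B)\le\Delta_i+\beta+n\varepsilon$. The block $B$ is in truth worthless to $i$, so her true
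utility under the deviation is
\[
U_i(P)+\Delta_i+\tau-y_i(Q',B)\ \ge\ U_i(P)+\tau-\beta-n\varepsilon\ \ge\ U_i(Q^\circ),
\]
by \eqref{eq:truth}. GSPIE now implies that $j$ does not gain. Her utility under the deviation is
$U_j(P)+\Delta_j+w(R)-\tau$. Comparing this with \eqref{eq:truth}, we obtain
\[
\Delta_j\le\varepsilon+g_j+\tau-w(R)\le\beta+(n+2)\varepsilon+\eta\le5n(\varepsilon+\eta).
\]

\emph{Step 3: no outsider loses much.} By \eqref{eq:ins} and \eqref{eq:F3},
$\sum_{j\notin L}\Delta_j\ge-n\varepsilon$. Together with Step 2, this gives
$\Delta_j\ge-n\varepsilon-5n^2(\varepsilon+\eta)\ge-\varepsilon_t$ for each $j\notin L$. The
induction is complete.
\end{proof}

\paragraph{Each unit item is allocated almost independently of the others.}
For a unit item $e$ and $i\in L$, let $\pi_i(e,L)$ be the probability that $i$ receives $e$ when
the agents of $L$ like $e$ and nothing else is liked. Let $P$ be any profile in which the reserves
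are idle and $e$ is liked by exactly the agents of $L$. Let $x_{ie}(P)$ be the probability that $i$
receives $e$ at $P$.

Obtain $P'$ from $P$ by letting $i$ like only $e$. SPIE at $P'$ gives $x_{ie}(P)\le U_i(P')$. Now
make the other unit items idle, one at a time. Agent $i$ likes none of them, so
Lemma~\ref{lem:outsider} with $t=n$ gives $U_i(P')\le\pi_i(e,L)+M\varepsilon_n$. Both $x_{ie}(P)$
and $\pi_i(e,L)$ sum to $1$ over $i\in L$. Hence
\begin{equation}\label{eq:indep}
|x_{ie}(P)-\pi_i(e,L)|\le nM\varepsilon_n\le\delta_0 .
\end{equation}

\paragraph{Most unit items are split almost equally.}
For $L\subseteq N$ and $i,j\in L$, let $X_{L,i,j}$ be the set of unit items with
$\pi_j(e,L)-\pi_i(e,L)>3\delta_0$. Consider the profile in which the agents of $L$ like these items
and nothing else is liked. By \eqref{eq:indep}, the expected envy of $i$ towards $j$ is at least
$\delta_0|X_{L,i,j}|$. It is also at most $k$, so $|X_{L,i,j}|\le k/\delta_0$.

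There are at most $2^nn^2$ such sets. By the choice of $M$, some set $E^*$ of $m^*$ unit items
avoids them all. For $e\in E^*$ and every nonempty $L$, the numbers $\pi_i(e,L)$ are within
$3\delta_0$ of one another, and hence of their mean $1/|L|$. Together with \eqref{eq:indep}, this
proves the proposition. \qed

\subsubsection{Proof of Lemma~\ref{lem:kashin}}

Choose $a,a_1,\dots,a_H$ independently and uniformly from $\{-1,1\}^h$. For a unit vector $z$, the
variable $\langle a,z\rangle$ has second moment $1$ and fourth moment at most $3$. H\"older's
inequality gives $\Ex|\langle a,z\rangle|\ge1/\sqrt3>1/2$. Let $\xi_1,\dots,\xi_H$ be independent
random signs. We apply the symmetrization inequality, and then the contraction inequality for the
$1$-Lipschitz function $|\cdot|$ \citep[Lemmas~26.2 and~26.9]{SB14}. With suprema taken over unit
vectors, they give
\begin{align*}
\Ex\sup_z\Big(\Ex|\langle a,z\rangle|-\frac1H\sum_r|\langle a_r,z\rangle|\Big)
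&\le\frac2H\,\Ex\sup_z\sum_r\xi_r|\langle a_r,z\rangle|
\le\frac2H\,\Ex\sup_z\sum_r\xi_r\langle a_r,z\rangle\\
&=\frac2H\,\Ex\Big\|\sum_r\xi_ra_r\Big\|_2\le2\sqrt{h/H}=\frac14 .
\end{align*}
Some choice of $a_1,\dots,a_H$ makes the supremum on the left at most $1/4$, and this choice has
the required property. \qed

\subsubsection{Proof of Proposition~\ref{prop:upper}}

We round one binary digit at a time, following \citet{LSV86}. We use the following consequence of
the theorem of \citet{Ban98}: any vectors of Euclidean norm at most $1$ in $\R^d$, $d\ge2$, can be
given signs so that every coordinate of the signed sum is $O(\sqrt{\log d})$ in absolute value.

Scale every nonzero valuation so that $\|v_i\|=1$. Suppose first that all entries of $x$ are
multiples of $2^{-t}$, where $t\ge1$. For each item $e$, an even number of agents hold an odd
multiple of $2^{-t}$. Pair these agents up. To a pair $(j,l)$ for item $e$, associate the vector in
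$\R^{n\times n}$ that has $v_i(e)$ in position $(i,j)$ and $-v_i(e)$ in position $(i,l)$, for all
$i$, and zeros elsewhere. Its norm is at most $\sqrt{2n}$. Choose signs for which every coordinate
of the signed sum has absolute value at most $\Lambda=O(\sqrt{n\log n})$.

With probability $1/2$, transfer $2^{-t}$ of the item within every pair in the direction given by
its sign. Otherwise, make all the opposite transfers. The result is a fractional allocation whose
entries are multiples of $2^{-(t-1)}$. Its expectation is $x$, and every $v_i(x_j)$ has changed by
at most $2^{-t}\Lambda$. Repeating this step gives a lottery that implements $x$ and always
satisfies $|v_i(A_j)-v_i(x_j)|\le\Lambda$ for all $i,j$.

For general $x$, consider the finitely many allocations with $|v_i(A_j)-v_i(x_j)|\le\Lambda+1$ for
all $i,j$. Their convex hull is closed and contains every dyadic fractional allocation sufficiently
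close to $x$, so it contains $x$. If $x$ is EF, all these allocations are $\EF[2\Lambda+2]$. The
last sentence of the proposition follows by using this lottery in $\RandSplit$, since GSPIE and the
ex-ante properties depend only on $x$. \qed

\end{document}
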